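\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,bm,bbm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\mA}{\bm A}
\newcommand{\mB}{\bm B}
\newcommand{\mE}{\bm E}
\newcommand{\mF}{\bm F}
\newcommand{\mG}{\bm G}
\newcommand{\mId}{\bm I}
\newcommand{\mK}{\bm K}
\newcommand{\mL}{\bm L}
\newcommand{\mP}{\bm P}
\newcommand{\mQ}{\bm Q}
\newcommand{\mT}{\bm T}
\newcommand{\mU}{\bm U}
\newcommand{\mV}{\bm V}
\newcommand{\mY}{\bm Y}
\newcommand{\mZ}{\bm Z}
\newcommand{\mD}{\bm\Delta}
\newcommand{\vPhi}{\bm\Phi}
\newcommand{\veta}{\bm\eta}
\newcommand{\vmu}{\bm\mu}
\newcommand{\vu}{\bm u}
\newcommand{\ind}[1]{\mathbbm{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
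\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The order of exit transforms of modulated AIMD processes]{The order of piecewise matrix-exponential approximations to exit transforms of Markov-modulated AIMD processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study how large a piecewise matrix-exponential function of the starting level must be to approximate, within $\eps$, an exit transform of an additive-increase and multiplicative-decrease process with $m$ phases.
The levels and the jump and discount rates per unit of level are bounded, and the decrease factors are bounded away from zero.
For upward passage, total order $O(\log(1/\eps))$ suffices for every $m$.
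For downward, two-sided and reflected passage, the worst-case order is $\exp\bigl((1+o(1))\sqrt{\log m\,\log(1/\eps)}\bigr)$ in the range $\log m\ll\log(1/\eps)\le m^{o(1)}$.
For $\eps=m^{-\sigma}$ with $\sigma$ fixed, we find the exact exponent of $m$, which alternates between linear and constant stretches as $\sigma$ grows.
The lower bounds are unconditional and already hold for unit slopes, unit rates and independent uniform phases.
Thus the phase-word expansion of D'Auria and Palmowski collapses for upward passage, but has no piecewise matrix-exponential replacement of order polynomial in $m$ and $\log(1/\eps)$ for downward passage.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}
An additive-increase and multiplicative-decrease (AIMD) process grows linearly and, at random epochs, loses a fraction of its level.
Its scalar exit problems were studied by van der Hofstad, Kapodistria, Palmowski and Shneer~\cite{HKPS}.
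Their upward transform is given by a power series.
With a lower barrier $b$ and decrease factor $p$, their formulas are sums of exponentials that change at the levels $b/p^k$.

D'Auria and Palmowski~\cite{DP} let the parameters depend on a Markov chain with $m$ phases.
They express the upward and downward transforms through one Green series, indexed by words of phases, whose terms decay super-geometrically in the word length.
They treat two-sided exit and reflection at the running infimum by a method of steps.
There are, however, $m^n$ words of length $n$.
We ask how far these representations can be shortened.

We measure length in a format that is common in applied probability (see, e.g., \cite{AHP,EY}).
The range of starting levels is cut into intervals, and a matrix-exponential function is used on each of them.
The \emph{total order} is the sum of the matrix dimensions.
The knots and the complex matrices are unrestricted.
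The two-sided formulas of~\cite{DP} have this form.
So do the inverted truncations of the downward Green series, all splines, and all piecewise exponential sums.
Throughout, the levels and the rates per unit of level are bounded, and the decrease factors are bounded away from zero.

For upward passage the words can be removed altogether, and order $O(\log(1/\eps))$ gives uniform accuracy $\eps$ for every $m$.
Our main result, Theorem~\ref{thm:main}, shows that all the other exit problems of~\cite{DP} behave differently.
At accuracy $\eps=m^{-\sigma}$, with $\sigma$ fixed and $m\to\infty$, the worst-case order is $m^{\psi_\iota(\sigma)+o(1)}$, where
\begin{equation}\label{eq:psi}
\psi_\iota(\sigma)=\min_{k=0,1,2,\ldots}\max\Bigl\{k,\frac{\sigma}{k+2+\iota}\Bigr\}.
\end{equation}
Here $\iota=0$ for downward and two-sided exit, and $\iota=1$ for reflected passage.
For example, when $\iota=0$, order about $m$ is needed for accuracy $m^{-2}$, and the same order gives accuracy $m^{-3}$.
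Order about $m^2$ is needed for $m^{-6}$, and it gives $m^{-8}$.
When $\log m\ll\log(1/\eps)\le m^{o(1)}$, the worst-case order for both values of $\iota$ is
$$
\exp\Bigl((1+o(1))\sqrt{\log m\,\log(1/\eps)}\Bigr).
$$
For fixed $m$ and $\iota=0$, it lies between constant multiples of the $m$-th and $(m+1)$-st powers of $\log(1/\eps)/\log\log(1/\eps)$.
These are statements about the size of a representation, not about running time, and the extremal models depend on $m$ and $\eps$.
We know of no earlier lower bound on this size for AIMD processes.

The upper bounds use a mechanism that is classical for delay equations~\cite{BZ}; see~\cite{DS} for its analogue for subordinators with atomic jumps.
A word of length $n$ carries the singularity at the lower boundary to a higher level and smooths it $n$ times.
We place knots at the singularities of short words and treat the rest by the usual free-knot approximation of functions of bounded variation~\cite{DeVore}.
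In the reflected problem the data below the boundary are themselves unknown, and we control them through a Volterra representation.

Counting singularities does not give the matching lower bound.
One matrix-exponential piece may cover many of them, and a regularly spaced array of singularities can be imitated by a few complex exponentials.
We therefore use $nR$ phases to produce $R^n$ singularities whose positions are irregular on every scale, and we show that this forces a large Hankel rank on every piece that covers many of them.
Hankel operators are the standard source of lower bounds in model reduction~\cite{Glover}.
Bounding a rank through the operator norm of a sign pattern is an idea from communication complexity (see, e.g., \cite{Forster}), and flattening a Fourier transform by random signs goes back to Salem and Zygmund~\cite{SZ}.
Our $R^n$ signs are generated by only $nR$ random bits, and we handle their dependence by Bonami's inequality~\cite{Bonami}.

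Section~\ref{sec:model} defines the model and the order of an exit function.
Sections~\ref{sec:upward}, \ref{sec:downward} and~\ref{sec:reflected} prove the upper bounds for upward passage, for downward and two-sided exit, and for reflection.
Section~\ref{sec:lower} constructs the extremal models.
Section~\ref{sec:order} combines the bounds and treats a fixed number of phases.

\section{Model and notation}\label{sec:model}
We use the model of~\cite{DP}.
The process $(X,J)$ has phases in $E=\{1,\ldots,m\}$.
In phase $i$ the level $X$ has slope $1/c_i>0$ and jumps at rate $\lambda_i>0$.
A jump multiplies the level by $p_i\in(0,1)$, and the next phase is drawn from row $i$ of a stochastic matrix $\mQ$.
For a discount rate $w>0$ put
$$
z_i=c_i(\lambda_i+w),\qquad \mD=\operatorname{diag}(z_i),\qquad \mB_i=c_i\lambda_i\mE_i\mQ,\qquad \mB=\sum_i\mB_i,
$$
where $\mE_i$ is the projection on coordinate $i$.
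Fix $\Lambda\ge3$.
We consider only \emph{admissible} models, those with
$$
z_i\le\Lambda,\qquad p_i\ge1/\Lambda,\qquad i\in E.
$$
The letter $C$ denotes constants that depend only on $\Lambda$ and may change from line to line.
The norm $|\cdot|$ of a matrix or column vector is its largest absolute row sum.
For a word $\alpha=(i_1,\ldots,i_n)$ we write $|\alpha|=n$ and $p_\alpha=p_{i_1}\cdots p_{i_n}$, with $p_\varnothing=1$.

Let $\tau_{\uparrow a}$ and $\tau_{\downarrow b}$ be the entrance times of $X$ into $[a,\infty)$ and $[0,b]$.
The transform of a stopping time $\tau$ is the matrix with entries $\bE_{x,i}[e^{-w\tau};\tau<\infty,J(\tau)=j]$.
We denote the transforms of $\tau_{\uparrow a}$ and $\tau_{\downarrow b}$ by $\mZ(x\uparrow a)$ and $\mZ(x\downarrow b)$.
Restricting them to $\{\tau_{\uparrow a}<\tau_{\downarrow b}\}$ and $\{\tau_{\downarrow b}<\tau_{\uparrow a}\}$, respectively, gives $\mZ(x\uparrow_b a)$ and $\mZ(x\downarrow^a b)$.
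Finally, $\mF_a(x,v)$ is the transform of
$$
\inf\Bigl\{t\ge0:X(t)-\Bigl(v\wedge\inf_{s\le t}X(s)\Bigr)\ge a\Bigr\}.
$$
Note that $\mF_a(x,v)=\mF_a(x,x)$ for $x\le v$.

An \emph{exit function} is $f(x)=\vmu\mY(x)\vu$, where $\vmu$ is a probability row vector, $\vu\in[0,1]^m$ is a column vector, and $\mY$ is one of these transforms.
This includes every matrix entry.
Apart from upward passage, we distinguish two types.
\begin{itemize}
\item \emph{Type $0$}: $\mY(x)$ is $\mZ(x\downarrow b)$, $\mZ(x\uparrow_b a)$ or $\mZ(x\downarrow^a b)$, where $0<b<a\le1$. The domain is $(b,a)$.
\item \emph{Type $1$}: $\mY(x)=\mF_a(x,b)$, where $a,b>0$ and $a+b\le1$. The domain is $(b,b+a)$.
\end{itemize}
The same formula defines $f$ on $(0,b]$.

A function has \emph{order at most $d$}, with $d\ge1$, if it equals $\bm l e^{x\mT}\bm r$ for a complex $d\times d$ matrix $\mT$ and complex vectors $\bm l,\bm r$.
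Polynomials of degree less than $d$ are examples.
Let $N(f,\eps)$ be the least sum $d_1+\cdots+d_s$ for which there are a partition of the domain of $f$ into $s$ intervals and a function $g$, of order at most $d_k$ on the $k$-th interval, with $\sup|f-g|\le\eps$.
For $\iota\in\{0,1\}$ and $0<\eps<1$, set
$$
N_\iota(m,\eps)=\sup N(f,\eps),
$$
the supremum being over the exit functions of type $\iota$ of admissible models with at most $m$ phases.

All the transforms are governed by the operator
$$
(\cA\mG)(x)=\mD\mG(x)-\sum_i\mB_i\mG(p_ix),\qquad |\cA\mG|\le2\Lambda\sup|\mG|.
$$

\begin{lemma}[First-step equation]\label{lem:first}
Let $0\le b<a$, let $\tau=\tau_{\uparrow a}\wedge\tau_{\downarrow b}$, and let $\mG$ be a bounded Borel vector function on $(0,a]$.
Then $G_i(x)=\bE_{x,i}[e^{-w\tau}G_{J(\tau)}(X(\tau))]$ for all $i$ and all $x\in(b,a]$ if and only if $\mG$ is Lipschitz on $(b,a]$ and $\mG'=\cA\mG$ almost everywhere there.
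\end{lemma}

\begin{proof}
The differential equation is equivalent to
\begin{equation}\label{eq:first}
G_i(x)=e^{-z_i(a-x)}G_i(a)+\int_x^a c_i\lambda_ie^{-z_i(y-x)}(\mQ\mG)_i(p_iy)\,dy,\qquad b<x\le a.
\end{equation}
The expectation satisfies~\eqref{eq:first}, by conditioning on the first jump.
Once the values on $(0,b]\cup\{a\}$ are fixed, the right-hand side is a contraction with constant $\max_i\lambda_i/(\lambda_i+w)<1$.
The bounded solution is therefore unique.
\end{proof}

We call a function \emph{piecewise smooth} if, for every $k$, it is $C^k$ outside a finite set.
The smallest such set is denoted by $D_k(\cdot)$.
Derivatives are taken piecewise and values at finitely many points are ignored, so that $D_{k+1}(g)=D_0(g)\cup D_k(g')$.
For a scalar function put
$$
[g]_k=\sup|g^{(k)}|+\Var g^{(k)},
$$
where the total variation includes the jumps.
For a matrix or column vector put $[\mG]_k=\max_i\sum_j[G_{ij}]_k$.
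Then $[\cdot]_0$ is submultiplicative.
Composition with an affine map of slope in $(0,1]$ does not increase $[\cdot]_k$, and multiplication by the indicator of a half-line at most doubles it.
In particular, $[\cA\mG]_k\le2\Lambda[\mG]_k$.

\begin{lemma}[Free knots]\label{lem:knots}
Let $f$ be continuous and piecewise smooth on an interval of length at most one.
If $k\ge0$, $V>0$ and $[f]_{k+1}\le V$, then
$$
N(f,\eps)\le(k+2)\Bigl(\#D_k(f)+2\bigl\lceil(V/\eps)^{1/(k+2)}\bigr\rceil\Bigr).
$$
\end{lemma}

\begin{proof}
Let $S=\lceil(V/\eps)^{1/(k+2)}\rceil$.
Cut at $D_k(f)$ and at no more than $2(S-1)$ further points, so that every open cell has length at most $1/S$ and carries variation of $f^{(k+1)}$ at most $V/S$.
On a cell, $f^{(k)}$ is absolutely continuous.
A Taylor polynomial of degree $k+1$ at an interior point thus has error at most $(V/S)S^{-k-1}\le\eps$.
\end{proof}

\section{The upward one-sided problem}\label{sec:upward}
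Without a lower boundary, the first-step equation can be solved by the usual power series for pantograph equations (see, e.g., \cite{Iserles}).
Put
\begin{equation}\label{eq:U}
\mA_k=\mD-\sum_ip_i^k\mB_i,\qquad
\mU(x)=\mId+\sum_{k\ge1}\frac{x^k}{k!}\mA_{k-1}\cdots\mA_0.
\end{equation}

\begin{proposition}[Upward passage without words]\label{prop:upward}
For $0<x\le a\le1$ we have $\mZ(x\uparrow a)=\mU(x)\mU(a)^{-1}$.
Every function $f(x)=\vmu\mZ(x\uparrow a)\vu$ on $(0,a)$ satisfies $N(f,\eps)\le C\log(2/\eps)$.
\end{proposition}

\begin{proof}
Since $|\mA_k|\le2\Lambda$, the series is entire, and comparing coefficients gives $\mU'=\cA\mU$.
Lemma~\ref{lem:first} with $b=0$ gives $\mU(x)=\mZ(x\uparrow a)\mU(a)$.
As $\mU(x)\to\mId$ when $x\downarrow0$, the matrix $\mU(a)$ is invertible and its inverse is substochastic.
The $k$-th Taylor coefficient of $f$ is therefore at most $(2\Lambda)^k/k!$ in modulus, and truncation proves the bound.
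\end{proof}

\begin{remark}[Scalar case]
For $m=1$ and $c_1=1$ we have $\mA_k=w+\lambda-\lambda p^k$, and~\eqref{eq:U} is the series of~\cite[Theorem~2.1]{HKPS}.
\end{remark}

\section{Downward and two-sided exit}\label{sec:downward}
A lower barrier creates a jump at $b$, which the dilations in $\cA$ carry to the levels $b/p_\alpha$.

\begin{proposition}[Upper bound with a barrier]\label{prop:barrier}
Let $f$ be of type $0$ and let $k\ge0$.
Then $D_k(f)\subset\{b/p_\alpha:|\alpha|\le k\}$ and
\begin{equation}\label{eq:barrier}
N(f,\eps)\le(k+2)\left(\binom{k+m}{m}+2\bigl\lceil4\Lambda\,\eps^{-1/(k+2)}\bigr\rceil\right).
\end{equation}
\end{proposition}

\begin{proof}
Consider $\mG=\mY\vu$ on $(0,a)$.
It takes values in $[0,1]^m$ and is constant on $(0,b]$.
By the strong Markov property and Lemma~\ref{lem:first}, $D_0(\mG)\subset\{b\}$ and $\mG'=\ind{x>b}\cA\mG$.
Hence
$$
D_{k+1}(\mG)\subset\{b\}\cup D_k(\mG)\cup\bigcup_ip_i^{-1}D_k(\mG),\qquad [\mG]_{k+1}\le4\Lambda[\mG]_k.
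$$
Also $[\mG]_0\le2+2\Lambda\le4\Lambda$.
Induction gives the inclusion and $[f]_{k+1}\le(4\Lambda)^{k+2}$.
Since $p_\alpha$ depends only on the letter counts of $\alpha$, it takes at most $\binom{k+m}m$ values for $|\alpha|\le k$.
Now apply Lemma~\ref{lem:knots}.
\end{proof}

\section{Reflection at the running infimum}\label{sec:reflected}
Fix $a,b>0$ with $a+b\le1$, and write $\vPhi(x,v)=\mF_a(x,v)\vu$ for $0<v\le b$ and $0<x\le v+a$.
We first represent $\vPhi$ through the fundamental solution of the first-step equation.
For $0<x\le1$ and $y>0$ define $\mK=\sum_{n\ge0}(-1)^n\mK_n$, where
$$
\mK_0(x,y)=\ind{x>y}e^{(x-y)\mD},\qquad
\mK_{n+1}(x,y)=\sum_i\int_0^1\mK_0(x,t)\mB_i\mK_n(p_it,y)\,dt.
$$
All these kernels vanish for $x\le y$.
For $x>y$, induction gives $0\le\mK_n\le e^{\Lambda(x-y)}(x-y)^n\mB^n/n!$ entrywise.
Thus $\mK(y+,y)=\mId$, and the entries of $\mK$ are bounded in modulus by those of $\mP=e^\Lambda e^{\mB}$, where $|\mP|\le e^{2\Lambda}$.
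By Fubini's theorem, $\mK_0$ and $\mK_n$ may be interchanged in the recursion.
Summing and differentiating its two forms gives
\begin{equation}\label{eq:K}
\partial_x\mK=\cA\mK,\qquad
\partial_y\mK(x,y)=-\mK(x,y)\mD+\sum_ip_i^{-1}\mK(x,y/p_i)\mB_i,
\end{equation}
where $\cA$ acts on the first variable.
More precisely, $\mK$ is Lipschitz on $\{x>y\}$, and it is $C^1$ and satisfies~\eqref{eq:K} off the lines $y=x$ and $y=p_ix$.

Lemma~\ref{lem:first} gives $\mK(x,v)=\mZ(x\uparrow_v v+a)\mK(v+a,v)$ for $v<x\le v+a$.
Letting $x\downarrow v$, we see that
\begin{equation}\label{eq:L}
\mL(v):=\mK(v+a,v)^{-1}=\lim_{x\downarrow v}\mZ(x\uparrow_v v+a)
\end{equation}
exists and is substochastic.

\begin{proposition}[Volterra representation]\label{prop:volterra}
There is a continuous vector function $\veta$ on $(0,b]$, with $|\veta|\le2\Lambda$, such that
\begin{align}
\vPhi(x,v)&=\mU(x)\mU(a)^{-1}\vu-\int_0^v\mK(x,y)\veta(y)\,dy,\label{eq:Phi}\\
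\veta(v)&=\mL(v)\Bigl(\mD\vu-\sum_i\mB_i\vPhi(p_i(v+a),v)\Bigr).\label{eq:eta}
\end{align}
In particular, $\vPhi$ is continuous and, for $x\ne v$,
\begin{equation}\label{eq:dPhi}
\partial_x\vPhi=\cA\vPhi-\ind{x<v}\veta(x),\qquad \partial_v\vPhi=-\mK(x,v)\veta(v).
\end{equation}
\end{proposition}

\begin{proof}
The Volterra equation
$$
\veta(v)=\mL(v)\Bigl(\mU'(v+a)\mU(a)^{-1}\vu-\int_0^v(\cA\mK)(v+a,y)\veta(y)\,dy\Bigr)
$$
has a bounded kernel and bounded forcing, so it has a bounded solution.
Let $\widetilde\vPhi$ be the right-hand side of~\eqref{eq:Phi}.
It is Lipschitz, satisfies $\widetilde\vPhi(x,v)=\widetilde\vPhi(x,x)$ for $x\le v$, and solves $\partial_x\widetilde\vPhi=\cA\widetilde\vPhi$ for $x>v$.
The Volterra equation says that $v\mapsto\widetilde\vPhi(v+a,v)$ has derivative zero almost everywhere.
Hence $\widetilde\vPhi(v+a,v)=\vu$.
It follows that, for $v\le x\le v+a$,
$$
\widetilde\Phi_i(x,v)=e^{-z_i(v+a-x)}u_i+\int_x^{v+a}c_i\lambda_ie^{-z_i(y-x)}(\mQ\widetilde\vPhi)_i(p_iy,v\wedge p_iy)\,dy.
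$$
This is the first-jump equation of the reflected problem.
It is a contraction, as in Lemma~\ref{lem:first}, so $\widetilde\vPhi=\vPhi$.
The Volterra equation now reads $\veta(v)=\mL(v)(\cA\vPhi)(v+a,v)$.
This is~\eqref{eq:eta}, and it shows that $\veta$ is continuous and bounded by $2\Lambda$.
Differentiating~\eqref{eq:Phi} gives~\eqref{eq:dPhi}.
\end{proof}

The singularities of $\veta$ are generated by the maps $\phi_\alpha(v)=p_\alpha(v+a)$.
Define $\Theta_0=\emptyset$ and
$$
\Theta_k=\bigcup_{1\le|\alpha|\le k}\bigl\{v\in\mathbb R:\phi_\alpha(v)=v\ \text{ or }\ \phi_\alpha(v)\in\Theta_{k-|\alpha|}\bigr\}.
$$
These sets increase with $k$.
Since $\#\Theta_k\le\sum_{j=1}^km^j(1+\#\Theta_{k-j})$, induction gives
\begin{equation}\label{eq:count}
1+\#\Theta_k\le(2m)^k.
\end{equation}

\begin{lemma}[Regularity of the Volterra density]\label{lem:eta}
For every $k\ge0$ we have $D_k(\veta)\subset\Theta_k$ and $[\veta]_k\le C^{k^2+1}$.
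\end{lemma}

\begin{proof}
On $(0,b)$ put $\mK_{\alpha,\beta}(v)=\mK(\phi_\alpha(v),v/p_\beta)$ and, for $\alpha\ne\varnothing$, $\vPhi_\alpha(v)=\vPhi(\phi_\alpha(v),v)$.
By~\eqref{eq:K} and~\eqref{eq:dPhi}, outside finite sets,
\begin{align}
\mK_{\alpha,\beta}'&=p_\alpha\Bigl(\mD\mK_{\alpha,\beta}-\sum_i\mB_i\mK_{\alpha i,\beta}\Bigr)
-\frac1{p_\beta}\Bigl(\mK_{\alpha,\beta}\mD-\sum_i\frac1{p_i}\mK_{\alpha,\beta i}\mB_i\Bigr),\label{eq:dKab}\\
\vPhi_\alpha'&=p_\alpha\Bigl(\mD\vPhi_\alpha-\sum_i\mB_i\vPhi_{\alpha i}-\ind{\phi_\alpha(v)<v}\,\veta\circ\phi_\alpha\Bigr)-\mK_{\alpha,\varnothing}\veta.\label{eq:dPa}
\end{align}

We first locate the singularities.
The function $\mK_{\alpha,\beta}$ can jump only at the fixed point of $\phi_{\alpha\beta}$, and the jump there is $-\mId$.
By~\eqref{eq:dKab} and induction, $D_k(\mK_{\alpha,\beta})\subset\Theta_{k+|\alpha|+|\beta|}$.
Since $\mL=\mK_{\varnothing,\varnothing}^{-1}$, we get $D_k(\mL)\subset\Theta_k$.
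We claim that
$$
D_k(\vPhi_\alpha)\subset\Theta_{k+|\alpha|-1},\qquad D_k(\veta)\subset\Theta_k.
$$
For $k=0$ this is continuity.
If both inclusions hold for $k$, every term in~\eqref{eq:dPa} is $C^k$ outside $\Theta_{k+|\alpha|}$.
This gives the first inclusion for $k+1$, and~\eqref{eq:eta} then gives the second.

We turn to the norms.
Let $\mV_{k,j}$ be the matrix whose $(i,i')$ entry is the supremum of $[(\mK_{\alpha,\beta})_{ii'}]_k$ over all $\alpha$ and all $|\beta|\le j$.
Equation~\eqref{eq:dKab} gives, entrywise,
\begin{align*}
\mV_{0,j}&\le\mP+\mId+\Lambda^{j+1}(2\mP+\mB\mP+\mP\mB),\\
\mV_{k+1,j}&\le\Lambda^{j+1}(2\mV_{k,j+1}+\mB\mV_{k,j+1}+\mV_{k,j+1}\mB).
\end{align*}
Thus $|\mV_{0,j}|\le C\Lambda^j$ and $|\mV_{k+1,j}|\le4\Lambda^{j+2}|\mV_{k,j+1}|$.
It follows that $[\mK_{\alpha,\varnothing}]_k\le A^{k^2+1}$ for a constant $A=A(\Lambda)\ge1$.

Next, $|\mL|\le1$ and $|\mL'|\le C$, so $[\mL]_0\le1+2\int_0^b|\mL'|\le C$.
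Leibniz's rule applied to $\mK_{\varnothing,\varnothing}\mL=\mId$ yields
$$
[\mL]_k\le C2^k\max_{r<k}A^{(k-r)^2+1}[\mL]_r,\qquad k\ge1.
$$
As $k^2-r^2\ge\max\{k,(k-r)^2\}$ for $r<k$, induction gives $[\mL]_k\le A_1^{k^2+1}$ with a constant $A_1\ge A$.

Finally, let $y_k=1\vee\sup_\alpha[\vPhi_\alpha]_k$.
We have $y_0\le C$, because $|\vPhi_\alpha|\le1$ and the right-hand side of~\eqref{eq:dPa} is bounded by $C$.
Leibniz's rule in~\eqref{eq:eta} and then in~\eqref{eq:dPa} gives
$$
[\veta]_k\le C2^k\max_{r\le k}A_1^{(k-r)^2}y_r,\qquad
y_{k+1}\le C4^k\max_{r\le k}A_1^{(k-r)^2}y_r.
$$
Since $(k-r)^2+r^2\le k^2$, induction gives $y_k\le A_2^{k^2+1}$ for any constant $A_2\ge\max\{A_1,C,2\}$.
The bound on $[\veta]_k$ follows.
\end{proof}

\begin{proposition}[Upper bound with reflection]\label{prop:reflected}
If $f$ is of type $1$, then for every $k\ge0$
$$
N(f,\eps)\le C^{k+1}\bigl(m^k+\eps^{-1/(k+3)}\bigr).
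$$
\end{proposition}

\begin{proof}
The function $\mG=\vPhi(\cdot,b)$ is continuous on $(0,b+a)$, and $\mG'=\cA\mG-\ind{x<b}\veta$.
By Lemma~\ref{lem:eta} and induction,
$$
D_{k+1}(\mG)\subset\bigl\{y/p_\alpha:|\alpha|\le k,\ y\in\Theta_{k-|\alpha|}\cup\{b\}\bigr\}.
$$
By~\eqref{eq:count} this set has at most $2(2m)^k$ elements.
Moreover, $[\mG]_0\le C$ and $[\mG]_{j+1}\le2\Lambda[\mG]_j+2[\veta]_j$, so $[f]_{k+2}\le C^{(k+3)^2}$.
Apply Lemma~\ref{lem:knots} with $k+1$ in place of $k$.
\end{proof}

\section{The lower bound}\label{sec:lower}
Call a model \emph{uniform} if $c_i=\lambda_i=w=1$, $q_{ij}=1/m$ and $p_i\ge1/3$ for all $i,j$.
Such a model is admissible with $\Lambda=3$, so the constants in this section are absolute.
Its four \emph{standard exit functions} are those with $\vmu$ uniform, $\vu=(1,\ldots,1)^\top$, $b=1/4$ and domain $(1/4,1)$.
Three are of type $0$, with $a=1$, and one is of type $1$, with $a=3/4$.

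\begin{theorem}[Extremal models]\label{thm:lower}
There is an absolute constant $C_1\ge2$ with the following property.
Let $n\ge1$ and $R\ge2$ be integers, and put $M=R^n$.
There is a uniform model with $nR$ phases and all $p_i\le2^{-1/n}$ such that each standard exit function $f$, of type $\iota$, satisfies
$$
N(f,\eps)\ge\frac{M}{(C_1\log M)^n}\qquad\text{whenever}\qquad\eps\le C_1^{-n^2}M^{-(n+1+\iota)}.
$$
\end{theorem}

The proof occupies the rest of the section.
We begin by showing that the singularity at $b$ is never small.
Below, $(y-b)_+^0$ means $\ind{y>b}$.

\begin{lemma}[Boundary singularity]\label{lem:boundary}
A standard exit function of type $\iota$ satisfies
\begin{equation}\label{eq:scalar}
f'(x)=2f(x)-\frac1m\sum_if(p_ix),\qquad b<x<1.
\end{equation}
On $(0,1)$ it has the form $f(y)=\kappa(y-b)_+^\iota+f_*(y)$, where $e^{-2}\le|\kappa|\le2$, $f_*\in C^\iota$, and $f_*^{(\iota)}$ is $C$-Lipschitz.
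\end{lemma}

\begin{proof}
If $\mG=\mY\vu$, every component of $\mQ\mG$ equals $f$.
Averaging $\mG'=\cA\mG$ gives~\eqref{eq:scalar}.

For type $0$, the function $f$ is constant on $(0,b]$ and $2$-Lipschitz on $(b,1)$, so only its jump needs to be estimated.
In the two downward problems, $f(b)=1$ and $f(b+)\le1/2$, because passage cannot precede the first jump.
In the upward two-sided problem, $f(b)=0$, and paths without a jump give $f(b+)\ge e^{-2}$.

For type $1$ put $\kappa=\vmu\veta(b)$.
The bracket in~\eqref{eq:eta} has entries in $[1,2]$.
By~\eqref{eq:L}, the substochastic matrix $\mL(b)$ has diagonal entries at least $e^{-2}$.
Thus $e^{-2}\le\kappa\le2$.
By~\eqref{eq:dPhi},
$$
f'(y)-\kappa\ind{y>b}=2f(y)-\frac1m\sum_if(p_iy)-\vmu\veta(y\wedge b),
$$
and the right-hand side is $C$-Lipschitz by Lemma~\ref{lem:eta}.
\end{proof}

Consider a subinterval of $(b,1)$ on which $p_\alpha x>b$ for all $|\alpha|<k$.
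There we may iterate~\eqref{eq:scalar}.
We find that $f\in C^{k-1}$, that $f^{(k-1)}$ is Lipschitz, and that
\begin{equation}\label{eq:iterate}
f^{(k)}(x)=\frac{(-1)^k}{m^k}\sum_{\alpha=(i_1,\ldots,i_k)}\Bigl(\prod_{j=1}^kp_{i_j}^{k-j}\Bigr)f(p_\alpha x)+\sum_{|\alpha|<k}a_{k,\alpha}f(p_\alpha x).
\end{equation}
The coefficients are constants, and their absolute values sum to at most $3^k$.

We now construct the model.
Let $C_0$ be a large absolute constant, and put
$$
W=n(n+1)M,\qquad \delta=\frac{1}{C_0^{\,n}M},\qquad h=\frac{\delta}{8(n+2)},\qquad \eps_0=\frac1{64(n+2)^3}.
$$
The $m=nR$ phases are the pairs $(l,d)$ with $0\le l<n$ and $0\le d<R$.
Given bits $\zeta_{l,d}\in\{0,1\}$, to be chosen later, set
\begin{equation}\label{eq:factors}
p_{(l,d)}=2^{-1/n}\exp\Bigl(-\delta\bigl[2^lW+(n+1)dR^l+\zeta_{l,d}\bigr]\Bigr).
\end{equation}
These factors lie in $[2^{-1/n}e^{-\theta},2^{-1/n}]$, where $\theta=2^n\delta W=n(n+1)(2/C_0)^n$.
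We take $C_0$ so large that $n^2\theta\le\eps_0/4$ for all $n$.
Then all factors exceed $1/3$, and $p_\alpha x>b$ whenever $x\ge1/2$ and $|\alpha|<n$.

For $|\alpha|=n$, the point $b/p_\alpha$ belongs to the grid
$$
\xi_t=\tfrac12\exp\bigl(\delta[(2^n-1)W+t]\bigr),\qquad t\in\mathbb Z.
$$
For $-1\le t\le(n+1)M$ these points lie in $(1/2,3/4)$, with consecutive gaps in $(\delta/2,\delta)$.

We determine the words that give $0\le t<(n+1)M$.
Along any word of length $n$, the terms $(n+1)dR^l+\zeta_{l,d}$ sum to less than $W$.
The terms $2^l$ must therefore sum to $2^n-1$.
This forces each $l$ to occur once, since otherwise merging equal powers would give a binary expansion of $2^n-1$ with fewer than $n$ ones.
If the letters are $(l,d_l)$, then $t$ equals
$$
t_j=(n+1)j+s_j,\qquad\text{where}\qquad j=\sum_ld_lR^l,\quad s_j=\sum_l\zeta_{l,d_l}\in\{0,\ldots,n\}.
$$
Each $j\in\{0,\ldots,M-1\}$ arises from exactly $n!$ words.
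Thus each block of $n+1$ grid points contains one singularity, and the bits determine its position.

A finite difference turns these singularities into bumps.
Put $r=n+\iota$, and let $\nabla$ be the $(r+1)$-st power of the operator $g\mapsto g(\cdot+h/2)-g(\cdot-h/2)$.
It uses only values within distance $\delta/16$.
Let $\rho$ be the density of a sum of $r+1$ independent variables uniform on $[-1/2,1/2]$, and let $\rho_t(x)=\rho((x-\xi_t)/h)$.
Then $\rho_t$ is supported within $\delta/16$ of $\xi_t$, and
\begin{equation}\label{eq:bump}
0\le\rho_t\le1,\qquad\int\rho_t=h,\qquad\int\rho_t^2\ge\frac h{n+2},
\end{equation}
the last bound by the Cauchy--Schwarz inequality.

\begin{lemma}[Isolating the singularities]\label{lem:bumps}
Let $C_0$ be large enough.
For every choice of the bits and each standard exit function $f$, there is a real $\Gamma$ with $|\Gamma|\ge e^{-2}(2e)^{-n}h^r/M$ such that
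$$
\Bigl|\Gamma^{-1}\nabla f-\sum_{j=0}^{M-1}\rho_{t_j}\Bigr|\le\frac{\eps_0}2
\qquad\text{on}\quad\bigl[\xi_0-\delta/8,\ \xi_{(n+1)M-1}+\delta/8\bigr].
$$
\end{lemma}

\begin{proof}
Use~\eqref{eq:iterate} with $k=n$, differentiate once more if $\iota=1$, and insert the decomposition of Lemma~\ref{lem:boundary}.
On $(1/2,3/4)$, the function $f^{(r-1)}$ is Lipschitz and
$$
f^{(r)}(x)=\frac{(-1)^n\kappa}{m^n}\sum_{|\alpha|=n}\omega_\alpha\ind{x>b/p_\alpha}+f_\sharp(x),
\qquad\omega_\alpha=\prod_{j=1}^np_{i_j}^{r-j}.
$$
Here $f_\sharp$ is $C3^n$-Lipschitz, with $C$ independent of $C_0$.
The exponents in $\omega_\alpha$ have a sum that is at most $n^2$ and does not depend on $\alpha$.
Hence $1-n^2\theta\le\omega_\alpha/\omega\le1$ for a common number $\omega\ge2^{-n}$.
Put $\Gamma=(-1)^n\kappa\,\omega\,n!\,m^{-n}h^r$.
Its lower bound follows from $n!\,m^{-n}\ge e^{-n}/M$.

Repeated integration gives $\nabla f(x)=h^r\int\rho((x-y)/h)\,df^{(r)}(y)$.
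On the stated interval, the only atoms of $df^{(r)}$ that contribute are the points $\xi_{t_j}$, and their bumps are disjoint.
The error is therefore at most
$$
n^2\theta+C3^nh^{r+1}/|\Gamma|\le\eps_0/4+C(6e/C_0)^n.
$$
This is at most $\eps_0/2$ for all $n$ when $C_0$ is large.
\end{proof}

From now on $C_0$ is fixed.
The next lemma says that a bounded function of small order cannot correlate with a function whose Fourier transform $\widehat\chi(\vartheta)=\int e^{-\mathrm i\vartheta x}\chi(x)\,dx$ is uniformly small.

\begin{lemma}[Hankel bound]\label{lem:hankel}
Let $I$ be a compact interval of length $2\ell$, and let $\Upsilon(x)$ be the distance from $x$ to the nearer endpoint.
Suppose that $g$ has order at most $d$ and $|g|\le2$ on $I$, and that $\chi$ is continuous and supported in $I$.
Then
$$
\Bigl|\int_Ig\chi\Upsilon\Bigr|\le2\ell\sqrt d\,\|\widehat\chi\|_\infty.
$$
\end{lemma}

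\begin{proof}
Let $y$ be the left endpoint.
Let $\cH_g$ and $\cH_\chi$ be the operators on $L^2(0,\ell)$ with kernels $g(y+s+t)$ and $\chi(y+s+t)$.
The integral equals $\operatorname{tr}(\cH_g\cH_\chi)$.
Since $g(y+s+t)=(\bm le^{(y+s)\mT})(e^{t\mT}\bm r)$, the rank of $\cH_g$ is at most $d$.
Its Hilbert--Schmidt norm is at most $2\ell$, so its trace norm is at most $2\ell\sqrt d$.
The operator $\cH_\chi$ is a compression of a reflection followed by a convolution.
Its operator norm is thus at most $\|\widehat\chi\|_\infty$.
\end{proof}

For a nonempty set $\cJ\subset\{0,\ldots,M-1\}$ of consecutive integers, define
$$
\chi_\cJ=\sum_{j\in\cJ}\sum_{s=0}^n(-1)^{s_j+s}\rho_{(n+1)j+s}.
$$
In this sum every bump $\rho_{t_j}$, $j\in\cJ$, has coefficient $+1$.

\begin{lemma}[Choice of the bits]\label{lem:bits}
The bits can be chosen so that, for every $\cJ$ and both values of $\iota$,
$$
\|\widehat\chi_\cJ\|_\infty\le(C\log M)^{n/2}h\sqrt{\#\cJ}.
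$$
\end{lemma}

\begin{proof}
We use Bonami's inequality~\cite{Bonami}; see also~\cite[Theorem~9.21]{ODonnell}.
It states that a real polynomial $P$ of degree at most $n$ in independent symmetric signs satisfies $\|P\|_\nu\le(\nu-1)^{n/2}\|P\|_2$ for $\nu\ge2$.
Minkowski's inequality in $L^{\nu/2}$ extends it to complex coefficients.

Choose the bits independently and uniformly.
We have
$$
\widehat\chi_\cJ(\vartheta)=h\,\widehat\rho(h\vartheta)\sum_{j\in\cJ}(-1)^{s_j}\sum_{s=0}^n(-1)^se^{-\mathrm i\vartheta\xi_{(n+1)j+s}}.
$$
The inner sums are deterministic and bounded by $n+1$.
The variables $(-1)^{s_j}=\prod_l(-1)^{\zeta_{l,d_l}}$ are distinct monomials of degree $n$, and so they are orthonormal.
Put
$$
\nu=\log(8M^2/h^2),\qquad y=e(n+1)\nu^{n/2}h\sqrt{\#\cJ}\ge h.
$$
Since $|\widehat\rho|\le1$ and $\int|\widehat\rho|^2\le2\pi$, Bonami's inequality gives
$$
\bE\int|\widehat\chi_\cJ|^\nu\le\frac{2\pi}h\Bigl(\frac ye\Bigr)^\nu.
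$$
The function $\chi_\cJ$ is bounded by one and supported in $(0,1)$, so $\widehat\chi_\cJ$ is $1$-Lipschitz.
If $\|\widehat\chi_\cJ\|_\infty>2y$, then $\int|\widehat\chi_\cJ|^\nu\ge2y^{\nu+1}$.
This event therefore has probability at most $\pi e^{-\nu}/h^2=\pi/(8M^2)$.
There are at most $2M^2$ pairs $(\cJ,\iota)$, so some choice of bits avoids all these events.
Finally, $\nu\le C\log M$ because $n\le\log_2M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix the bits of Lemma~\ref{lem:bits}.
Let $g$ have total order $N$ and satisfy $\sup|f-g|\le\eps$.
Since $h=C_0^{-n}/(8(n+2)M)$ and $r\le n+1$, Lemma~\ref{lem:bumps} gives $|\Gamma|\ge C^{-n^2}M^{-r-1}$.
For $C_1$ large, the assumption on $\eps$ thus implies $2^{r+1}\eps/|\Gamma|\le\eps_0/2$.
On the interval of Lemma~\ref{lem:bumps}, the function $\widetilde g=\Gamma^{-1}\nabla g$ then satisfies
\begin{equation}\label{eq:gtilde}
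\Bigl|\widetilde g-\sum_j\rho_{t_j}\Bigr|\le\eps_0,\qquad|\widetilde g|\le2.
\end{equation}

The $M$ intervals $I_j=[\xi_{(n+1)j}-\delta/4,\ \xi_{(n+1)j+n}+\delta/4]$ are disjoint.
There are fewer than $N$ knots, so at least $M-N$ of these intervals lie within a single piece of $g$.
Consider a piece of order $d$, and let $\cJ$ be the set of $j$ for which it contains $I_j$.
Suppose that $S=\#\cJ\ge1$.
Let $I$ be the convex hull of these $I_j$, shortened by $\delta/8$ at each end.
Its length satisfies $2\ell\le(n+1)S\delta$, and it contains the support of $\chi_\cJ$.
On $I$, the function $\widetilde g$ is a linear combination of translates of one function $\bm le^{x\mT}\bm r$, so it has order at most $d$.

On the support of the $k$-th of the bumps $\rho_{t_j}$, $j\in\cJ$, we have $\Upsilon\ge\frac\delta{16}\min\{k,S+1-k\}$.
These minima sum to at least $S^2/4$.
By~\eqref{eq:bump} and~\eqref{eq:gtilde},
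\begin{align*}
\Bigl|\int_I\widetilde g\,\chi_\cJ\Upsilon\Bigr|
&\ge\sum_{j\in\cJ}\int\rho_{t_j}^2\Upsilon-\eps_0\,\ell\,(n+1)Sh\\
&\ge\frac{h\delta S^2}{64(n+2)}-\frac{\eps_0(n+1)^2h\delta S^2}2
\ge\frac{h\delta S^2}{128(n+2)}.
\end{align*}
By Lemmas~\ref{lem:hankel} and~\ref{lem:bits}, the same quantity is at most $(n+1)(C\log M)^{n/2}h\delta S^{3/2}\sqrt d$.
Hence $S\le(C\log M)^nd$.
Summing over the pieces gives $M-N\le(C\log M)^nN$, and the theorem follows after enlarging $C_1$.
\end{proof}

\section{The worst-case order}\label{sec:order}
Given $\sigma>0$ and $\iota\in\{0,1\}$, let $n\ge1$ be the integer with
\begin{equation}\label{eq:n}
(n-1)(n+1+\iota)\le\sigma<n(n+2+\iota).
\end{equation}
The minimum in~\eqref{eq:psi} is attained at $k=n-1$ or $k=n$, so that
$$
\psi_\iota(\sigma)=\min\Bigl\{n,\frac\sigma{n+1+\iota}\Bigr\}\in[n-1,n].
$$

\begin{theorem}[Order of the exit transforms]\label{thm:main}
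For all $m\ge2$, $\sigma>0$ and $\iota\in\{0,1\}$, with $n$ given by~\eqref{eq:n},
$$
\frac{m^{\psi_\iota(\sigma)}}{(Cn^2\log m)^n}\le N_\iota(m,m^{-\sigma})\le C^n\,m^{\psi_\iota(\sigma)}.
$$
The lower bound holds for each of the four transforms separately, and already for uniform models.
\end{theorem}

\begin{proof}
Since $\binom{k+m}m\le\sum_{j\le k}m^j\le2m^k$, Propositions~\ref{prop:barrier} and~\ref{prop:reflected} give
$$
N_\iota(m,m^{-\sigma})\le C^{k+1}\bigl(m^k+m^{\sigma/(k+2+\iota)}\bigr).
$$
The better of $k=n-1$ and $k=n$ yields the upper bound.

For the lower bound, write $\psi=\psi_\iota(\sigma)$ and put $R=\lfloor m^{\psi/n}/(C_1n)\rfloor$.
If $R\le1$, then $m^\psi<(2C_1n)^n$, and the claim follows from $N(f,\eps)\ge1$.
Otherwise we apply Theorem~\ref{thm:lower}.
The model has $nR\le m$ phases, because $\psi\le n$.
Moreover,
$$
(2C_1n)^{-n}m^\psi\le M\le C_1^{-n}m^\psi.
$$
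The right-hand inequality gives $C_1^{-n^2}M^{-(n+1+\iota)}\ge m^{-\psi(n+1+\iota)}\ge m^{-\sigma}$, so the theorem applies with $\eps=m^{-\sigma}$.
The left-hand inequality and $\log M\le n\log m$ complete the proof.
\end{proof}

\begin{corollary}[Sharp asymptotics]\label{cor:main}
Let $\iota\in\{0,1\}$ and $m\to\infty$.
For fixed $\sigma>0$ we have $N_\iota(m,m^{-\sigma})=m^{\psi_\iota(\sigma)+o(1)}$.
If $\log(1/\eps)/\log m\to\infty$ and $\log\log(1/\eps)=o(\log m)$, then
$$
\log N_\iota(m,\eps)\sim\sqrt{\log m\,\log(1/\eps)}.
$$
In particular, $N_\iota(m,\eps)$ is not bounded by any polynomial in $m$ and $\log(1/\eps)$.
\end{corollary}

\begin{proof}
The first statement is immediate, and it implies the last because $\psi_\iota$ is unbounded.
For the second, put $\sigma=\log(1/\eps)/\log m$.
Then $\psi_\iota(\sigma)\sim n\sim\sqrt\sigma$ and $\log(Cn^2\log m)=o(\log m)$.
\end{proof}

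\begin{remark}[Resumming the Green series]
An entry of a truncation of the downward Green series in~\cite{DP} is a finite sum $\sum_ke^{-sy_k}r_k(s)$, with $y_k\ge0$ and strictly proper rational functions $r_k$.
Consider any sum of this form whose denominators have total degree $D\ge1$.
Its inverse Laplace transform has at most $D+1$ pieces, each of order at most $D$.
If it approximates $f$ within $\eps$, then $D(D+1)\ge N(f,\eps)$.
Hence no regrouping or refitting of the series has total degree polynomial in $m$ and $\log(1/\eps)$ for all admissible models.
For upward passage, Proposition~\ref{prop:upward} gives $D\le C\log(2/\eps)$, although the two problems share the same resolvent.
\end{remark}

We finish with the case in which the number of phases stays fixed.

\begin{theorem}[Fixed number of phases]\label{thm:fixed}
Let $m\ge1$ and $\ell_\eps=\log(1/\eps)/\log\log(1/\eps)$.
There is a constant $C_m$, depending on $m$ and $\Lambda$, such that for all sufficiently small $\eps$
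$$
C_m^{-1}\ell_\eps^{\,m}\le N_0(m,\eps)\le C_m\,\ell_\eps^{\,m+1}.
$$
\end{theorem}

\begin{proof}
For the upper bound take $k=\lceil2\ell_\eps\rceil$ in~\eqref{eq:barrier}.
Then $\eps^{-1/(k+2)}\le\sqrt{\log(1/\eps)}\le\ell_\eps$.

For the lower bound we choose new parameters:
$$
n=\Bigl\lfloor\frac{\ell_\eps}{2m+10}\Bigr\rfloor,\qquad\delta=n^{-m-5},\qquad M=\binom{n+m}m-1,\qquad h=\frac\delta{16(n+1)M}.
$$
Then $\eps\le\delta^{2n}$, and we may assume that $n$ is large in terms of $m$.
Let $f$ be a standard exit function of type $0$ for the uniform model with $p_i=2^{-1/n}\exp(-\delta(2n+1)^{i-1})$.
If $b/p_\alpha<1$, then $|\alpha|<2n$.
For such a word, with letter counts $\nu_i$,
$$
\log\frac1{p_\alpha}=\frac{|\alpha|\log2}n+\delta\sum_i\nu_i(2n+1)^{i-1},
$$
and the last term is $O(n^{-5})$.
Different letter counts therefore give points $b/p_\alpha$ that are more than $\delta/4$ apart.
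Exactly $M$ of these points have $1\le|\alpha|\le n$.

Let $\xi=b/p_\alpha$ be one of them, and put $k=|\alpha|$.
Formula~\eqref{eq:iterate} holds near $\xi$.
Only the rearrangements of $\alpha$ contribute to the jump of $f^{(k)}$ there, and they do so with the same sign.
As $p_\alpha\ge1/3$, this jump has modulus at least $e^{-2}(3m)^{-n}$.

Let $P_-$ and $P_+$ be the left and right Taylor polynomials of $f$ at $\xi$, of degree $2n$.
Equation~\eqref{eq:scalar} gives $|f^{(j)}|\le3^j$ for all $j$.
By Proposition~\ref{prop:barrier}, there is no other singularity within $\delta/8$ of $\xi$.
With $P=P_+-P_-$, we thus have
\begin{equation}\label{eq:taylor}
\bigl|f(x)-P_-(x)-\ind{x>\xi}P(x)\bigr|\le\delta^{2n},\qquad|x-\xi|\le\delta/8.
\end{equation}
Markov's polynomial inequality states that differentiation multiplies the supremum of a polynomial of degree at most $2n$, on an interval of length $h$, by at most $8n^2/h$.
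We apply it $k$ times.
Since $P(\xi)=0$, we obtain $x_*\in(\xi,\xi+h]$ with
$$
|P(x_*)|\ge e^{-2}\Bigl(\frac h{24mn^2}\Bigr)^n\ge n^n\delta^{2n}.
$$
The last step holds for large $n$, because $h/n^2$ is of order $n^2\delta^2$.

Now let $\sup|f-g|\le\eps$, and suppose that $[\xi-\delta/8,\xi+\delta/8]$ lies in one piece of $g$, of order $d$.
The $M\times M$ matrix with entries
$$
\sum_{s=0}^{2n+1}(-1)^s\binom{2n+1}s\,g\bigl(x_*+(i-j)(2n+2)h-sh\bigr),\qquad1\le i,j\le M,
$$
uses only points of that interval, so it has rank at most $d$.
The sum annihilates polynomials of degree at most $2n$.
For $i\ne j$, all its points lie on one side of $\xi$.
For $i=j$, only $x_*$ lies to the right of $\xi$.
By~\eqref{eq:taylor}, the matrix differs from $P(x_*)\mId$ by at most $2^{2n+2}\delta^{2n}$ in each entry.
Since $2^{2n+2}M<n^n$, it is invertible, and $d\ge M$.

Thus either some piece has order at least $M$, or each of $M$ disjoint intervals contains a knot.
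In both cases the total order is at least $M\ge C_m^{-1}\ell_\eps^{\,m}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHP} F.~Avram, A.~Horv\'ath and M.~R.~Pistorius, On matrix exponential approximations of the infimum of a spectrally negative L\'evy process, arXiv:1210.2611 (2012).
\bibitem{BZ} A.~Bellen and M.~Zennaro, \emph{Numerical Methods for Delay Differential Equations}, Oxford University Press, 2003.
\bibitem{Bonami} A.~Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970), 335--402.
\bibitem{DP} B.~D'Auria and Z.~Palmowski, Exit problems for additive-increase and multiplicative-decrease Markov-modulated processes, arXiv:2609.36269 (2026).
\bibitem{DeVore} R.~A.~DeVore, Nonlinear approximation, \emph{Acta Numer.} 7 (1998), 51--150.
\bibitem{DS} L.~D\"oring and M.~Savov, (Non)differentiability and asymptotics for potential densities of subordinators, \emph{Electron. J. Probab.} 16 (2011), 470--503.
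\bibitem{EY} M.~Egami and K.~Yamazaki, Phase-type fitting of scale functions for spectrally negative L\'evy processes, \emph{J. Comput. Appl. Math.} 264 (2014), 1--22.
\bibitem{Forster} J.~Forster, A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.} 65 (2002), 612--625.
\bibitem{Glover} K.~Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, \emph{Internat. J. Control} 39 (1984), 1115--1193.
\bibitem{HKPS} R.~van der Hofstad, S.~Kapodistria, Z.~Palmowski and S.~Shneer, Unified approach for solving exit problems for additive-increase and multiplicative-decrease processes, \emph{J. Appl. Probab.} 60 (2023), 85--105; arXiv:2102.00438.
\bibitem{Iserles} A.~Iserles, On the generalized pantograph functional-differential equation, \emph{European J. Appl. Math.} 4 (1993), 1--38.
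\bibitem{ODonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{SZ} R.~Salem and A.~Zygmund, Some properties of trigonometric series whose terms have random signs, \emph{Acta Math.} 91 (1954), 245--301.
\end{thebibliography}

\end{document}
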